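# Inclusion Checking for Tokens of Any Age in Bounded Timed-Arc Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward algorithm of David, Jacobsen, Jacobsen and Srba for bounded timed-arc Petri nets discards a symbolic marking in favour of one with more tokens only if the ages of the surplus tokens no longer matter. We remove this restriction. Our ordering admits surplus tokens of any age in every place that has no invariant, has no inhibitor arc and is not monotonicity-breaking in the query. It also includes symmetry reduction and separate lower and upper bounds. On reachable symbolic markings with at most $k$ tokens it is decidable in time $O(k^2(d+1))$, where $d$ is the number of surplus tokens. For the static information it uses, it is the coarsest ordering under which one matching of tokens replays all firing sequences. Letting the matching vary over the zone gives the coarsest reachability-preserving ordering for this information, which we prove coNP-complete already for $d=1$. On one fixed net, the resulting algorithm expands linearly many symbolic markings where the earlier one stores exponentially many.

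## 1 Introduction

In a timed-arc Petri net (TAPN) every token has a real-valued age, and an input arc accepts only tokens whose age lies in its interval. Practical models also use transport arcs, inhibitor arcs and age invariants. For bounded nets with these extensions, David, Jacobsen, Jacobsen and Srba [8] gave a forward algorithm based on difference bound matrices (DBMs) and implemented it in TAPAAL. They prove that ages above a maximum constant can be abstracted [8, Theorem 3.1]. Their main novelty is an inclusion ordering for which the symbolic semantics is monotonic [8, Theorem 5.1].

That ordering permits a surplus token only if it lies in an untimed place or exceeds the maximum constant throughout the zone. All other tokens are compared along a bijection. If surplus tokens may have relevant ages, one must decide which tokens to leave unmatched. There can be exponentially many choices, and they interact through the constraints on differences of ages.

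We show that this choice can be made in polynomial time, and we determine how far inclusion checking can go. The results are relative to a *profile*, which records a lower and an upper constant for each place, together with the places where surplus tokens may do harm.

- We extend both theorems of [8] to a coarser abstraction and a coarser ordering $\sqsubseteq$ (Theorem 4.2).
- On delay-closed zones, the abstraction is the largest one that is sound for all nets with the given profile. The ordering holds exactly when one matching of tokens replays all firing sequences in all these nets (Theorem 4.4).
- On reachable symbolic markings with at most $k$ tokens, $\sqsubseteq$ is decidable in time $O(k^2(d+1))$ for $d$ surplus tokens (Theorem 5.3). This is our main result. Inclusion in the abstraction itself coincides there with $\sqsubseteq$ for $d=0$ and is coNP-complete for $d=1$ (Theorem 5.4).
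- For a fixed net with $2n+1$ tokens, our algorithm expands $2n+1$ symbolic markings. The algorithm of [8] stores at least $2^n$, even when given the optimal LU-abstraction and full symmetry reduction (Theorem 7.1).

**Related work.** The comparison of single ages by lower and upper (LU) bounds is due to Behrmann et al. [5]. Herbreteau, Srivathsan and Walukiewicz [10] proved the induced abstraction optimal for timed automata with given LU-bounds and found a quadratic inclusion test. In their setting both zones have the same clocks. Our Lemmas 4.3 and 5.1 are their test, reproved in the form we need, and Theorem 4.4 adapts their testing sequences to anonymous tokens. Hendriks et al. [9] used the order of the clocks in reachable zones for symmetry reduction in UPPAAL. Andersen et al. [4] propagate constants along transport arcs in discrete time.

Embeddings of markings are standard for nets without invariants and inhibitor arcs [1, 2]. Zones of different dimensions are compared in [2, 3, 7], by an entailment relation dual to ours. Bouyer, Srivathsan and Vishwanath [7] show that non-entailment is NP-hard in general, and give a modified quadratic test for automata of bounded width. Our key step is to see that, on reachable zones, the search for a matching is a monotone constraint problem. Solving such problems by propagation is classical [12].

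## 2 Timed-Arc Petri Nets

An *interval* is a nonempty interval of $\mathbb R_{\ge0}$ with endpoints in $\mathbb N_0\cup\{\infty\}$. We use the model of [8], but create and delete tokens instead of keeping unused ones in a pseudo-place.

**Definition (TAPN).** A TAPN has finite sets $P$ of places and $T$ of transitions. Each place $p$ has an invariant $\iota(p)$, an interval containing $0$. Each transition $t$ has

- a set of input places, each with an interval $I(p,t)$,
- a set of output places,
- a set of inhibiting places, disjoint from its input places, and
- a partial injection from its input to its output places, whose pairs are the *transport pairs*.

A *marking* $m=(pl,v)$ gives each of finitely many tokens $i$ a place $pl(i)$ and an age $v(i)\ge0$. It is *legal* if $v(i)\in\iota(pl(i))$ for all $i$. Reachability is understood up to renaming of tokens. All ages in the initial marking $m_0$ are $0$, and the net is *$k$-bounded* if every reachable marking has at most $k$ tokens.

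**Definition (Firing and Delay).** Let $IN$ consist of one token from each input place of $t$. Firing $(t,IN)$ moves the tokens of $IN$ along the transport pairs, keeping their ages, and deletes the other tokens of $IN$. It creates a token of age $0$ in each remaining output place. The firing is allowed if the ages of $IN$ lie in the input intervals, the inhibiting places are empty, and the markings before and after it are legal. A delay $\delta\ge0$ leads from $m$ to the marking $m+\delta$ in which all ages are increased by $\delta$.

Thus we check invariants at firings rather than during delays. An illegal marking stays illegal and cannot fire, so the reachable placements are those of the usual semantics.

A *query* is $\mathsf{EF}\,\psi$, where $\psi$ is built by $\wedge$ and $\vee$ from comparisons $p\bowtie n$ of the number of tokens in $p$ with a constant. It holds in $m$ if a marking satisfying $\psi$ is reachable from $m$. As in [8], a place is *monotonicity-breaking* if it occurs in $\psi$ with $<$, $\le$, $=$ or $\ne$.

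## 3 Symbolic Semantics

A *bound* is $\infty$ or a pair $(e,\lhd)$ with $e\in\mathbb Z$ and ${\lhd}\in\{<,\le\}$. We write $x\models(e,\lhd)$ if $x\lhd e$, and $x\models\infty$ for every real $x$. Bounds are totally ordered by inclusion of their solution sets.

A *DBM* $D$ over the tokens $1,\dots,n$ is a matrix of bounds indexed by $0,\dots,n$. Its zone $[D]$ consists of all $v$ with $v(0)=0$ and $v(i)-v(j)\models D_{ij}$ for all $i,j$. We use two standard facts (see [6]).

- Regard a bound on $v(i)-v(j)$ as an edge from $j$ to $i$. A system of such constraints is unsolvable iff it has a simple *negative cycle*, one whose bounds add up to less than $(0,\le)$.
- A nonempty zone has a *canonical* DBM, computable in cubic time, whose entries are the least bounds valid in the zone. It satisfies the triangle inequality, and deleting the row and column of a token gives the canonical DBM of the projection.

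All DBMs below are canonical, have nonempty zones and imply that ages are nonnegative.

**Definition (Symbolic Marking).** A symbolic marking $M=(pl,D)$ denotes $[M]=\{(pl,v)\mid v\in[D]\}$. It is *delay-closed* if $D_{i0}=\infty$ for all $i\ge1$. It is *sorted* if $v(1)\le\dots\le v(n)$ for all $v\in[D]$.

The initial symbolic marking $M_0$ denotes the set of all $m_0+\delta$. The *successor* of $M$ by $(t,IN)$ denotes all markings obtained from $[M]$ by this firing followed by a delay, provided there is one. We number the new tokens first, followed by the surviving tokens in their previous order. We write $M\leadsto M'$ if $M'$ is a successor of $M$. Successors are computed in cubic time by the usual DBM operations, and we never extrapolate them.

**Lemma 3.1.** *The reachable symbolic markings are sorted and delay-closed, and together they denote exactly the reachable markings. If $(pl,D)$ is sorted, then*
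$$D_{ij}\le D_{i'j'}\qquad\text{whenever } i\le i' \text{ and } j\ge j'. \tag{1}$$

*Proof.* The first claim follows by induction, since successors are exact, new tokens have age $0$, and neither transport nor delay changes the order of ages. For (1), every $v\in[D]$ satisfies $v(i)-v(j)\le v(i')-v(j')$. So $D_{i'j'}$ is a valid bound on $v(i)-v(j)$, and $D_{ij}$ is the least one. ∎

## 4 Monotonicity of TAPNs

**Definition (Profile).** A profile $\pi=(L,U,R)$ over $P$ consists of functions $L,U:P\to\{-1,0,1,\dots\}$ and a set $R\subseteq P$ of *rigid* places. An interval $I$ is *admissible* for $p$ if

- $0\in I$ or $\inf I\le L(p)$, and
- $\sup I=\infty$ or $\sup I\le U(p)$.

A net with a query, $(N,\psi)$, *conforms* to $\pi$ if the following hold.

- **(C1)** The intervals $\iota(p)$ and $I(p,t)$ are admissible for $p$.
- **(C2)** For each transport pair $(p,p')$ of a transition $t$, with $s=\sup I(p,t)$, we have $L(p)\ge\min(L(p'),s)$ and $U(p)\ge\min(U(p'),s)$.
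- **(C3)** A place is rigid if it is inhibiting, is monotonicity-breaking, or has an invariant other than $[0,\infty)$.

A net with places beyond $P$ conforms to $\pi$ if it conforms to some extension of $\pi$ to those places.

Every $(N,\psi)$ conforms to a least profile over its places. It is found in polynomial time by starting from $L=U=-1$ and raising values as (C1) and (C2) require.

Following [5], for ages $x,y$ we write $x\preceq_p y$ if
$$(y<x\Rightarrow y>L(p))\quad\text{and}\quad(y>x\Rightarrow x>U(p)).$$

**Definition (Embedding).** An embedding of $pl$ into $pl'$ is a place-preserving injection $h$ of tokens whose image contains all tokens of $pl'$ in rigid places. The tokens outside the image are *surplus*. We write $(pl,v)\preceq_h(pl',v')$ if $v(i)\preceq_{pl(i)}v'(h(i))$ for all tokens $i$, and $m\preceq m'$ if $m\preceq_h m'$ for some embedding $h$. For a set $S$ of markings, let ${\downarrow}S=\{m\mid m\preceq m'\text{ for some }m'\in S\}$.

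The relation $\preceq$ is a preorder. Indeed, embeddings compose, so let $x\preceq_p y\preceq_p z$. If $z<x$, then $z<y$ or $y\le z<x$, and both give $z>L(p)$. If $z>x$, then $x<y$ or $y\le x<z$, and both give $x>U(p)$.

**Definition (Inclusion Orderings).** We write $M\sqsubseteq_h M'$ if every $m\in[M]$ satisfies $m\preceq_h m'$ for some $m'\in[M']$. We write

- $M\sqsubseteq M'$ if $M\sqsubseteq_h M'$ for some embedding $h$, and
- $M\sqsubseteq^* M'$ if $[M]\subseteq{\downarrow}[M']$.

Clearly $\sqsubseteq$ implies $\sqsubseteq^*$, but the converse fails. Take one non-rigid place with $L=U=2$. Let $M$ have two ages with $0\le x_2-x_1\le2$, and let $M'$ have three ages with $0\le y_2-y_1\le1$ and $y_3-y_2=1$. The pairs $(y_1,y_2)$ and $(y_1,y_3)$ cover $M$ together, but no pair does so alone.

**Comparison with [8].** There, $mc(p)$ is the largest constant in $\iota(p)$ and the intervals $I(p,t)$, or the largest constant of the net if a transport pair leaves $p$. A place is *untimed* if these intervals are all $[0,\infty)$ and no transport pair leaves it. Putting $L=U=-1$ on untimed places and $L=U=mc$ elsewhere satisfies (C1) and (C2). So for the least profile, $\preceq_p$ relates any two ages above $mc(p)$, and any two ages at all if $p$ is untimed.

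The abstraction $\alpha_\equiv$ of [8] only exchanges ages above $mc$, hence it is contained in ${\downarrow}$. The ordering used in [8] sets aside tokens of non-rigid places that are untimed or above $mc$ throughout the zone. In each place, $M'$ must have at least as many of these as $M$. The other tokens must correspond by a place-preserving bijection under which each valuation of $M$ agrees with one of $M'$, up to ages above $mc$. Extending this bijection by any place-preserving injection on the tokens set aside shows that $M\sqsubseteq M'$.

**Lemma 4.1.** *Let $(N,\psi)$ conform to $\pi$ and let $m\preceq_h m'$.*

1. *If $m\models\psi$ then $m'\models\psi$.*
2. *$m+\delta\preceq_h m'+\delta$ for all $\delta\ge0$.*
3. *If $(t,IN)$ leads from $m$ to $m_1$, then $(t,h(IN))$ leads from $m'$ to a marking $m_1'$ with $m_1\preceq_{h_1}m_1'$. Here $h_1$ agrees with $h$ on surviving tokens and matches new tokens by their places.*

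*Proof.* Token counts agree on rigid places and can only be larger in $m'$ elsewhere, so (C3) gives the first claim. The second is immediate from the definition of $\preceq_p$.

For the third, let $I$ be admissible for $p$, $x\in I$ and $x\preceq_p y$. We claim that $y\in I$. If $y<x$, then $0\in I$ or $\inf I\le L(p)<y$. If $y>x$, then $\sup I\ge x>U(p)$, so $\sup I=\infty$.

Hence $h(IN)$ satisfies the input intervals. Surplus tokens lie in places with trivial invariants, so a marking above a legal marking is legal. Inhibiting places are rigid and therefore empty in $m'$.

It remains to consider a transport pair $(p,p')$ carrying ages $x\preceq_p y$, both at most $s=\sup I(p,t)$. If $y<x$, then $L(p)<y\le s$, and (C2) gives $L(p')\le L(p)<y$. If $y>x$, then $U(p)<x\le s$, and (C2) gives $U(p')\le U(p)<x$. Thus $x\preceq_{p'}y$. The surplus tokens are untouched, so $m_1\preceq_{h_1}m_1'$. In particular $m_1'$ is legal. ∎

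We obtain the counterparts of Theorems 5.1 and 3.1 of [8]. Neither needs the net to be bounded.

**Theorem 4.2.** *Let $(N,\psi)$ conform to $\pi$.*

1. *(Monotonicity) If $M_1\sqsubseteq M_2$ and $M_1\leadsto M_1'$, then $M_2\leadsto M_2'$ for some $M_2'$ with $M_1'\sqsubseteq M_2'$.*
2. *(Abstraction) Let each $F_r$ map a set of markings to its successors under all delays, or under all firings of some transition. Let $E_0=S_0=\{m_0\}$, $E_{r+1}=F_r(E_r)$ and $F_r(S_r)\subseteq S_{r+1}\subseteq{\downarrow}F_r(S_r)$. Then $E_r\subseteq S_r\subseteq{\downarrow}E_r$. In particular, $S_r$ contains a marking satisfying $\psi$ iff $E_r$ does.*

*Proof.* In Lemma 4.1, the firing $(t,h(IN))$ and the embedding $h_1$ do not depend on the ages, which gives the first part. The lemma also gives $F_r({\downarrow}E)\subseteq{\downarrow}F_r(E)$ for every $E$. The second part follows by induction and transitivity. ∎

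To show that the profile allows nothing better, we describe $\preceq_h$ by pairs of tokens. For a placement $pl$, put $L_i=L(pl(i))$, $U_i=U(pl(i))$ and $L_0=U_0=0$. Extend embeddings by $h(0)=0$. For $i\ne j$, say that a bound $\beta=(e,\lhd)$ *excludes $v$ at $(i,j)$* if
$$v(i)-v(j)\not\models\beta\qquad\text{and}\qquad v(j)\le\min(U_j,\,L_i-e). \tag{2}$$
The bound $\infty$ excludes nothing. If $\beta$ excludes $v$ at $(i,j)$, then so does every smaller bound.

**Lemma 4.3** (after [10]). *Let $m=(pl,v)$ and $M'=(pl',D')$, and let $h$ embed $pl$ into $pl'$. Then $m\preceq_h m'$ for some $m'\in[M']$ iff there is no pair $(i,j)$ at which $D'_{h(i)h(j)}$ excludes $v$.*

*Proof.* The matrix $E_{ij}=D'_{h(i)h(j)}$ is the canonical DBM of a projection of $[D']$. We ask for $w\in[E]$ satisfying, for all $i$ and $j$,

- the lower constraint of $i$: $w(i)\ge v(i)$ if $v(i)\le L_i$, and $w(i)>L_i$ otherwise;
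- the upper constraint of $j$: $w(j)\le v(j)$ if $v(j)\le U_j$, and none otherwise.

For the index $0$ these hold trivially. Lower constraints are edges entering $0$ and upper constraints are edges leaving $0$, so a simple cycle uses at most one of each. By the triangle inequality, the rest of a negative cycle can be replaced by one entry of $E$. So no $w$ exists iff, for some $i,j$ (possibly $0$), the lower constraint of $i$ and the upper constraint of $j$ contradict $E_{ij}$. Here $i\ne j$, since $v$ itself satisfies all lower and upper constraints.

Such a contradiction means that $v(j)\le U_j$, that $E_{ij}=(e,\lhd)$ is finite, and that either

- $v(i)\le L_i$ and $v(i)-v(j)\not\models E_{ij}$, or
- $v(i)>L_i$ and $L_i-v(j)\ge e$.

The first case implies $L_i-v(j)\ge e$, and the second implies $v(i)-v(j)\not\models E_{ij}$. So the condition is equivalent to (2). ∎

A *firing sequence* is a sequence of pairs $(t,IN)$, in which a new token is named by the step and place of its creation. It is *executable* from a marking if it can be performed with suitable delays.

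**Theorem 4.4 (Optimality).** *Let $\pi$ be a profile over $P$. Let $m$, $M$ and $M'$ have their tokens in $P$, and let $M'$ be delay-closed.*

1. *$m\in{\downarrow}[M']$ iff, for every $(N,\psi)$ conforming to $\pi$, $m\models\mathsf{EF}\,\psi$ implies that some marking of $M'$ satisfies $\mathsf{EF}\,\psi$.*
2. *For an embedding $h$, we have $M\sqsubseteq_h M'$ iff, for every $(N,\psi)$ conforming to $\pi$, each firing sequence executable from some marking of $M$ is, after renaming by $h$, executable from some marking of $M'$.*

*Proof.* Both implications from left to right follow from Lemma 4.1. For the converses, let $m=(pl,v)$ have tokens $1,\dots,n$ and let $M'=(pl',D')$. We build a net that tests for $m$.

Its transitions form a chain, linked by fresh control places with intervals $[0,\infty)$. The first has no input place and fills a fresh place that inhibits it. So the transitions fire at most once and in order. The query asks for a token in a fresh output place of the last transition, and all invariants are trivial. After the first transition the chain has three phases.

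1. For $i=1,\dots,n$, transport a token from $pl(i)$ to a fresh place $q_i$, with interval $[0,\infty)$.
2. Fire a transition inhibited by all places of $R$.
3. Perform one test for each triple $(i,j,\beta)$ such that $j\neq0$ and $\beta=(e,\lhd)$ is an entry of $D'$ that excludes $v$ at $(i,j)$.

A test inspects the current ages $w(i)$ and $w(j)$ in $q_i$ and $q_j$ through transport pairs from these places to themselves. Put $u=\min(U_j,L_i-e)$, so that $u\ge v(j)$.

- If $i\ne0$, the test requires $w(j)\le u$ and $w(i)\not\models(u+e,\lhd)$. Its *due time* is $u-v(j)$.
- If $i=0$, it requires $w(j)\le u$ and $-w(j)\not\models\beta$. Its due time is $0$.

The tests are ordered by due time. Give $q_i$ the constants $L_i$ and $U_i$, and make the other fresh places rigid. Since $u\le U_j$ and $u+e\le L_i$, the net conforms to $\pi$.

The chain can be completed from $m$. Move each token $i$ to $q_i$ at time $0$, which empties $P$, and perform each test at its due time. The tests succeed by (2).

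Now suppose it is completed from $(pl',v')\in[M']$, and let $g(i)$ be the token moved to $q_i$. By the second phase, $g$ is an embedding. Passing the test $(i,j,\beta)$ implies
$$v'(g(i))-v'(g(j))\not\models\beta,$$
because delays preserve differences of ages (if $i\ne0$) and only increase ages (if $i=0$). Suppose $\beta=D'_{g(i)g(j)}$ excluded $v$ at $(i,j)$. Then $\beta$ is finite, so $j\ne0$ as $M'$ is delay-closed. The test $(i,j,\beta)$ is therefore in the chain, contradicting $v'\in[D']$. By Lemma 4.3, $m\preceq_g m''$ for some $m''\in[M']$.

This proves the first part. For the second, apply the construction to each $m\in[M]$. The renamed firing sequence has $g=h$. ∎

The testing nets are bounded from every marking, so restricting attention to bounded nets would not permit a coarser ordering.

## 5 Inclusion Checking via DBMs

Fix $M=(pl,D)$ with $n$ tokens and $M'=(pl',D')$ with $n+d$ tokens. A bound *suffices at $(i,j)$* if it excludes no $v\in[D]$ at $(i,j)$. Every larger bound then suffices too. By Lemma 4.3, for an embedding $h$,
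$$M\sqsubseteq_h M'\iff D'_{h(i)h(j)}\text{ suffices at }(i,j)\text{ for all }i\ne j. \tag{3}$$
We count arithmetic operations at unit cost. Each condition in (3) then takes constant time.

**Lemma 5.1** (after [10]). *Let $\beta=(e,\lhd)$ and $u=\min(U_j,L_i-e)$. Then $\beta$ fails to suffice at $(i,j)$ iff $\beta<D_{ij}$ and $(-u,\le)\le D_{0j}$.*

*Proof.* Both constraints in (2) are edges entering $j$, so a simple cycle uses at most one of them. Hence they are jointly satisfiable in $[D]$ iff each of them is. As $D$ is canonical, this is what the two inequalities state. ∎

Call an embedding *increasing* if it preserves the order of token numbers within each place. For an embedding $h$, let $\bar h$ be the unique increasing embedding with the same image.

**Lemma 5.2.** *Let $M$ and $M'$ be sorted, $m\in[M]$ and $m'\in[M']$. If $m\preceq_h m'$, then $m\preceq_{\bar h}m'$.*

*Proof.* Suppose $h$ reverses two tokens of a place $p$. Their ages $x\le x'$ are then matched with ages $y\le y'$ so that $x\preceq_p y'$ and $x'\preceq_p y$. We check that $x\preceq_p y$ and $x'\preceq_p y'$.

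- If $y<x$ or $y'<x'$, then $y<x'$. Hence $L(p)<y\le y'$.
- If $x<y$ or $x'<y'$, then $x<y'$. Hence $U(p)<x\le x'$.

So the two images may be exchanged, and finitely many exchanges turn $h$ into $\bar h$. ∎

There can still be exponentially many increasing embeddings. However, by (1), a condition of (3) that fails at $(i,j)$ cannot be repaired by raising $h(j)$. If we approach a solution from below, we are therefore forced to raise $h(i)$.

Let a place hold the tokens $i_1<\dots<i_r$ in $M$ and $i'_1<\dots<i'_{r'}$ in $M'$. An increasing embedding sends $i_s$ to one of $i'_s,\dots,i'_{s+r'-r}$. These at most $d+1$ tokens are the *candidates* of $i_s$. The only candidate of $0$ is $0$. Given a candidate $h(i)$ for each $i$, a pair $(i,j)$ with $i\ne j$ is *violated* if

- **(a)** $D'_{h(i)h(j)}$ does not suffice at $(i,j)$, or
- **(b)** $0<j<i$, $pl(i)=pl(j)$ and $h(i)\le h(j)$.

**Algorithm 1: Inclusion test**

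```
if some place has more tokens in M than in M', or
   some rigid place has fewer, then return NO
h(i) := first candidate of i, for i = 0,...,n
W := {0,...,n}
while W is not empty do
    remove some j from W
    for all i ≠ j do
        while (i,j) is violated do
            if h(i) is the last candidate of i then return NO
            h(i) := next candidate of i
            add i to W
return h
```

**Theorem 5.3.** *Let $M$ and $M'$ be sorted symbolic markings with at most $k$ tokens, where $M'$ has $d$ more tokens than $M$. Algorithm 1 runs in time $O(k^2(d+1))$. It returns an embedding $h$ with $M\sqsubseteq_h M'$ if one exists, and NO otherwise.*

*Proof.* Suppose $M\sqsubseteq M'$. Then the initial test on token counts is passed, and by Lemma 5.2 we have $M\sqsubseteq_g M'$ for an increasing $g$. Initially $h\le g$ pointwise. We claim that if $h\le g$ and $(i,j)$ is violated, then $h(i)<g(i)$.

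In case (b) we have $h(i)\le h(j)\le g(j)<g(i)$. In case (a), assume $h(i)=g(i)$. Since $h(j)\le g(j)$, inequality (1) gives
$$D'_{h(i)h(j)}=D'_{g(i)h(j)}\ \ge\ D'_{g(i)g(j)}.$$
The right side suffices at $(i,j)$ by (3), hence so does the left side, a contradiction.

Since $g(i)$ is a candidate of $i$, the claim shows that $h\le g$ is maintained and that NO is never returned.

Conversely, whenever the outer loop condition is tested, every violated pair $(i,j)$ has $j\in W$. Indeed, processing $j$ leaves $h(j)$ unchanged and removes all violations with second component $j$. By (1), raising $h(i)$ can create violations only with second component $i$, and $i$ is then added to $W$. So a returned $h$ has no violated pair. By (b) it is injective, by the token counts it is an embedding, and by (a) and (3) it satisfies $M\sqsubseteq_h M'$.

The candidates are found by sorting the tokens by place. There are at most $nd$ raises, hence at most $n+1+nd$ removals from $W$. Each removal costs $O(n)$ apart from the raises it causes. ∎

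By Lemma 3.1 the theorem applies to all reachable symbolic markings.

Sortedness is essential. For a graph $G$ on $n$ vertices, let $Z_G$ consist of the $v\in[0,2]^n$ with $|v(i)-v(j)|\le1$ for each edge $ij$. Use one place with $L=U=2$, so that ages must be matched exactly. A non-edge $ij$ permits $v(i)=0$, $v(j)=2$ and all other ages $1$. Hence, for $G'$ on $n$ vertices, $Z_G\sqsubseteq Z_{G'}$ iff $G'$ is isomorphic to a spanning subgraph of $G$, which is NP-hard to decide.

The remaining step, from $\sqsubseteq$ to $\sqsubseteq^*$, is intractable even on reachable zones.

**Theorem 5.4.** *On sorted symbolic markings, $\sqsubseteq^*$ coincides with $\sqsubseteq$ when $d=0$ and is coNP-complete in general. Hardness holds for reachable symbolic markings of a bounded conforming net, with all tokens in one place, under either of the following restrictions:*

1. *$d=1$;*
2. *$L=U=3$ in that place.*

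*Proof.* For $d=0$ there is at most one increasing embedding, so Lemma 5.2 gives the first claim.

*Membership.* By Lemma 4.3, whether $v\in[D]$ and $(pl,v)\notin{\downarrow}[M']$ depends only on the truth values of polynomially many difference constraints. If such a $v$ exists, there is thus a rational one of polynomial size. It is verified by Algorithm 1 with "suffices" read as "does not exclude $v$". The proof of Theorem 5.3 applies unchanged.

Both reductions use one non-rigid place with $L=U$. An age at most $L$ is then related only to itself.

*Hardness for $d=1$.* Given triples $(u_{a,0},u_{a,1},u_{a,2})$, $1\le a\le\ell$, over a set $V$, it is NP-complete to decide whether $V$ has a 2-colouring without a monochromatic triple [13]. Let $M$ have $2\ell+1$ groups of three tokens, with ages
$$x_{c,r}=z+28c+7r+\varepsilon_{c,r}\qquad(0\le c\le2\ell,\ 0\le r\le2).$$
Here $z\ge0$ is arbitrary, $\varepsilon_{c,r}=0$ for even $c$, and $\varepsilon_{2a-1,r}=f(u_{a,r})$ for an arbitrary $f:V\to[-1,1]$. Since $z=x_{0,0}$, this set is defined by difference constraints. Let $M'$ have the ages $y_1,\dots,y_{6\ell+4}\ge0$, subject to
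$$y_{s+1}-y_s\ge5,\qquad y_{s+4}-y_s\ge28,\qquad y_{6\ell+4}-y_1=56\ell+14.$$
Put $L=U=56\ell+14$.

Suppose no valid colouring exists, and take a valuation of $M$. On some triple, $f$ is everywhere nonnegative or everywhere negative. Comparing its group with the preceding or the following group, respectively, we find $c$ with
$$\varepsilon_{c,r}\le\varepsilon_{c+1,r}\qquad(r=0,1,2). \tag{4}$$
Insert a token of age $z+28c+21$. Every age is now within $1$ of its own slot $z+7s$, so consecutive ages differ by at least $5$. Two tokens four positions apart are either at least five slots apart, or are $(c,r)$ and $(c+1,r)$ for some $r$. In both cases their ages differ by at least $28$. So we have a valuation of $M'$, and $M\sqsubseteq^* M'$.

Now let $f:V\to\{-1,1\}$ be a valid colouring and let $z=0$. All ages are at most $L$, so a covering valuation of $M'$ consists of these ages and one more. The extra age is neither first nor last, because the total span is fixed. It is not inside a group, where gaps are at most $9$. So it lies between groups $c$ and $c+1$ for some $c$, and the constraints $y_{s+4}-y_s\ge28$ give (4). One of the two groups has $\varepsilon=0$, so the other is monochromatic, a contradiction.

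*Hardness for $L=U=3$.* Take a CNF formula with variables $1,\dots,b$ and clauses $0,\dots,\ell-1$. Put $H=(b+1)\ell$. Let $M$ be given by $1\le x_0<\dots<x_{2H}$ and
$$x_{s+H}-x_s=1\qquad\text{for } s\in\{0,\dots,H\}\setminus\{\ell,2\ell,\dots,b\ell\}.$$
Let $M'$ be given by $0\le y_0<\dots<y_{2H+\ell-1}$ and, for each clause $c$, by the following constraints:

- $y_{c+2H}-y_c=2$;
- $y_{i\ell+c+H}-y_{i\ell+c}\le1$ if variable $i$ occurs positively in $c$;
- $y_{i\ell+c+H}-y_{i\ell+c}\ge1$ if it occurs negatively.

This zone contains $y_s=s/H$. A valuation of $M$ *makes variable $i$ true* if $x_{i\ell+H}-x_{i\ell}\ge1$.

If the formula is unsatisfiable, each valuation of $M$ falsifies some clause $c$. Put $y_{c+s}=x_s$ for $0\le s\le 2H$, and determine the other ages from the equations $y_{c'+2H}-y_{c'}=2$. The sequence is increasing because $x_{2H}-x_0=2$, and $y_0\ge x_H-2\ge0$. The literal constraints of $c$ hold because its literals are false. Those of another clause $c'$ concern $x_{s+H}-x_s$ with $s=i\ell+c'-c$. Here $0<s<H$ and $\ell\nmid s$, so this difference is $1$. Hence $M\sqsubseteq^* M'$.

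Given a satisfying assignment, start from $x_s=1+s/H$. Move $x_{i\ell+H}$ by $1/(3H)$, upwards if $i$ is true and downwards otherwise. All ages are at most $3$, so a covering valuation contains them exactly. By counting tokens, $x_0=y_c$ for some $c<\ell$. Then $x_{2H}=y_{c+2H}$, which forces $x_s=y_{c+s}$ for all $s$. The constraints of clause $c$ now say that all its literals are false, a contradiction.

*Reachability.* All these symbolic markings are sorted and delay-closed. Any such $(pl,D)$ is produced by a chain of transitions driven by one control token. The chain creates the tokens $n,n-1,\dots,1$ in separate fresh places. On creating token $i$, it tests that the age $x$ of each $j>i$ satisfies $x\models D_{ji}$ and $-x\models D_{ij}$. It then transports each token $j$ to $pl(j)$, requiring $-x\models D_{0j}$, and finally deletes the control token.

Every outcome lies in $[D]$. Conversely, $v\in[D]$ arises by creating token $i$ at time $v(n)-v(i)$ and finishing at time $v(n)$. Two chains competing for the initial control token give one bounded net in which $M$ and $M'$ are both reachable. It conforms to the profile when the fresh places get large enough constants. ∎

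## 6 The Reachability Algorithm

We use the passed/waiting search of [8], with exact successors and the new ordering. Let $(N,\psi)$ conform to $\pi$, and let $C\ge0$ be an integer upper bound on the values of $L$ and $U$.

**Algorithm 2: Reachability**

```
if M0 satisfies ψ then return YES
PASSED := ∅;  WAITING := {M0}
while WAITING is not empty do
    move some M from WAITING to PASSED
    for all successors M' of M do
        if no M'' in PASSED ∪ WAITING has M' ⊑ M'' then
            if M' satisfies ψ then return YES
            delete every M'' ⊑ M' from PASSED and WAITING
            add M' to WAITING
return NO
```

By Lemma 3.1, Algorithm 1 decides all the comparisons. By transitivity, a symbolic marking that has been added or discarded remains below some stored one.

**Lemma 6.1.** *On a $k$-bounded net, Algorithm 2 adds at most $(|P|+1)^k\,4^{(k+1)(4C+3)}$ symbolic markings to WAITING. In particular it terminates, and for a fixed net and query with their least profile it takes time $2^{O(k)}$.*

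*Proof.* By (2), a bound with constant $e>C$ excludes nothing. A bound with $e<-C$ excludes at $(i,j)$ exactly the valuations with $v(j)\le U_j$. Round the former to $\infty$ and the latter to $(-C-1,\le)$. By (3) and reflexivity, two symbolic markings with the same placement and the same rounded matrix are related by $\sqsubseteq$. So at most one of them is ever added.

There are at most $(|P|+1)^k$ placements. Rounded entries range over $4C+4$ values, so a rounded matrix is determined by $4C+3$ level sets. By (1), each level set is delimited by a monotone lattice path in a square of side at most $k+1$. There are at most $4^{k+1}$ such paths. Finally, in a fixed net the number of successors of a symbolic marking is polynomial in $k$. ∎

**Lemma 6.2.** *If Algorithm 2 returns YES, then $m_0\models\mathsf{EF}\,\psi$.*

*Proof.* Every generated symbolic marking is reachable, so Lemma 3.1 applies. ∎

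**Lemma 6.3.** *If Algorithm 2 returns NO, then $m_0\not\models\mathsf{EF}\,\psi$.*

*Proof.* Let $S$ be the union of the sets $[M]$ over the final PASSED list. Then $m_0\in{\downarrow}S$. Each such $M$ is delay-closed and has been expanded, so every step from $S$ leads into ${\downarrow}S$. By Lemma 4.1, the same holds for every step from ${\downarrow}S$. Hence ${\downarrow}S$ contains all reachable markings. No marking of $S$ satisfies $\psi$, and by Lemma 4.1 neither does any marking of ${\downarrow}S$. ∎

So Algorithm 2 decides $\mathsf{EF}\,\psi$ on bounded nets, and it does not need the bound as input.

## 7 Case Study

Consider a sender that alternates between two kinds of messages over a lossy channel. The places are $credit$, $turn_A$, $turn_B$, $A$ and $B$, and the tokens in $A$ and $B$ are called *messages*. For $X\in\{A,B\}$, with $Y$ the other letter, the net has three transitions.

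| Transition | Input places and intervals | Output places |
|---|---|---|
| $send_X$ | $credit$ with $[0,\infty)$; $turn_X$ with $(0,\infty)$ | $turn_Y$, $X$ |
| $lose_X$ | $credit$ with $[0,\infty)$; $turn_X$ with $(0,\infty)$ | $turn_Y$ |
| $receive_X$ | $X$ with $[1,1]$ | none |

Initially there are $2n$ tokens in $credit$ and one in $turn_A$, so the net is $(2n+1)$-bounded. The query $\mathsf{EF}\,(turn_A\ge2)$ is false and forces a full search. The least profile has no rigid place and has $L=U=1$ on $A$ and $B$.

Write $m\preceq^0 m'$ if $m\preceq_h m'$ for some $h$ that has no surplus message of age at most $1$. Call a passed/waiting search *conservative* if

- it enlarges zones only within their downward closure under $\preceq_{\mathrm{id}}$, and
- it discards a symbolic marking only when each of its markings is $\preceq^0$-below a retained marking.

By the comparison in Section 4, the algorithm of [8] is conservative. It remains so if it uses the LU-abstraction of [10] and compares zones under all permutations of tokens.

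**Theorem 7.1.** *On this net, Algorithm 2 with the least profile expands exactly $2n+1$ symbolic markings, in any search order. Every conservative search that terminates does so with at least $2^n$ symbolic markings on its passed list.*

*Proof.* Let $M_r$ be the symbolic marking after $r$ send steps. All credits have the same age, so it does not matter which ones are used. A lose-successor of $M_r$ is $M_{r+1}$ without its newest message, hence it is $\sqsubseteq M_{r+1}$. Since $M_r$ is delay-closed, a receive-successor consists of markings of $M_r$ with one fixed token deleted, hence it is $\sqsubseteq M_r$.

Suppose $M_r$ is being expanded, $r<2n$, and the lists hold just $M_0,\dots,M_r$. Receive-successors are discarded. Send- and lose-successors have fewer credits than $M_0,\dots,M_r$ and so delete none of them. The marking $M_{r+1}$ has more messages than any other generated so far, so it is added, and it eliminates the lose-successors. Afterwards WAITING is $\{M_{r+1}\}$. Finally, $M_{2n}$ has only receive-successors. This proves the first claim.

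For the second, note that $m\preceq^0 m'$ holds iff $m\preceq m'$ and both markings have the same multiset of messages of age at most $1$, counted with places and ages. So $\preceq^0$ is a preorder. Lemma 4.1 holds for it as well, since surplus tokens only get older. As in Lemma 6.3, every reachable marking is therefore $\preceq^0$-below a marking on the final passed list.

By Lemma 4.1 with $h=\mathrm{id}$, each stored zone lies in the $\preceq_{\mathrm{id}}$-closure of the exact symbolic marking reached by the same firing sequence. So every reachable marking is $\preceq^0$-below a member of one of these exact symbolic markings, which are sorted.

For $w\in\{A,B\}^n$, run $n$ rounds within one time unit, in each round sending one letter and losing the other. The choices can be made so that the resulting marking $m_w$ has $n$ messages, of distinct ages at most $1$, which spell $w$ from youngest to oldest. If $m_w\preceq^0 m'\in[M]$ with $M$ sorted, then the $n$ lowest-numbered messages of $M$ spell $w$. Different words thus need different entries of the passed list. ∎

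## 8 Conclusion

Surplus tokens of any age in non-rigid places can be handled at cubic cost per comparison, because reachable DBMs are monotone in both indices. This can reduce the explored state-space exponentially. For a given profile, the only further gain in comparing two delay-closed symbolic markings comes from varying the embedding over the zone, and that test is coNP-complete.

Optimality here is relative to the profile. Other information, such as tokens that can never be consumed [4] or bounds computed during the search [11], may allow further reductions. We have not implemented the algorithm, and its performance on practical models remains to be measured.
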